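\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\real}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf A Sharp Diameter Bound for Reversible Patrols\\ and the Optimal Markov Surveillance Strategy in Line Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the Stackelberg game in which a robot follows a Markov chain on the nodes of a graph and an omniscient intruder needs $\tau$ steps to attack a node. Duan, Paccagnan and Bullo showed that the reflecting simple random walk is optimal in the line graph, provided that the optimal chain is unique, and they left uniqueness as a conjecture. We prove the conjecture for all $n\geq3$ nodes and all $\tau\geq n-1$, as a special case of a sharp inequality for finite reversible Markov chains. If two nodes are at distance at least $d\geq2$, then the geometric mean of the probabilities of hitting each from the other within $\tau\geq d$ steps is at most the probability that a simple random walk leaves $(-d,d)$ within $\tau$ steps. We determine all cases of equality. The inequality bounds the capture probability in terms of the diameter, for every Markov chain on a tree and every reversible chain on any graph. Finally, for line graphs with node-dependent attack durations, each at least two and long enough for capture to be possible, we show that the optimal chain is unique and solves a convex program.
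\end{abstract}

\begin{IEEEkeywords}
Robotic surveillance, Stackelberg game, reversible Markov chains, hitting times, Chebyshev polynomials
\end{IEEEkeywords}

\section{Introduction}

\subsubsection*{Problem description and motivation}
A robot patrols a graph with $n$ nodes according to a Markov chain. An intruder, who knows the chain and sees the robot, chooses when and where to start an attack lasting $\tau$ steps. The robot wants the largest guaranteed probability of reaching the attacked node in time. For the line graph, which models a corridor, Duan, Paccagnan and Bullo~\cite{DPB} proved a conditional theorem: if the optimal chain is unique, then it is the simple random walk reflected at the two ends. They verified uniqueness for $n=3$ and for $\tau\in\{n-1,n\}$, and conjectured it in general. We remove this hypothesis. We also show that the result reflects a more general fact: no reversible chain, on any graph of the same or larger diameter, outperforms that walk.

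\subsubsection*{Related work}
The omniscient intruder appears in~\cite{BGA,AS}, and history-dependent patrols are studied in~\cite{BHKRA}. Besides the conditional theorem, the work~\cite{DPB} solves the star graph and bounds the capture probability on every graph by $\tau/n$. John \emph{et al.}~\cite{JDDMB} allow the attack duration to depend on the node. They solve the star graph in that model and give strategies with suboptimality bounds for complete and complete bipartite graphs. More recently, John \emph{et al.}~\cite{JDMB} study chains on lifted state spaces, which are outside the class considered here. To our knowledge, the conjecture of~\cite{DPB} has remained open, as has the line graph with node-dependent durations.

On the probabilistic side, Chen \emph{et al.}~\cite{CDDM} show that the simple random walk is optimal on a line for the mean time of a round trip. For a reversible chain and nodes $x,y$ at distance $d$, the bound of Varopoulos and Carne~\cite{Var,Carne} gives
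\begin{equation}\label{eq:carne}
\sqrt{P^t(x,y)P^t(y,x)}\leq\PP(|S_t|\geq d),
\end{equation}
where $S_t$ is the simple random walk on the integers; see also Peyre~\cite{Peyre}. Summing~\eqref{eq:carne} over $t\leq\tau$ controls hitting probabilities by the expected time that $S_t$ spends outside $(-d,d)$. This already gives Gaussian decay up to a factor $\tau$, but it is not exact for $\tau>d$. Vir\'ag~\cite{Virag} compares Laplace transforms to obtain asymptotically sharp hitting time bounds in terms of distance and stationary weights. The surveillance game calls for an exact comparison of distribution functions at each fixed time. We borrow from Carne the use of Chebyshev polynomials of the transition matrix, and combine it with a Cauchy--Schwarz type inequality for the coefficients of ratios of resolvents.

\subsubsection*{Contributions}
Let $v_d(\tau)=\PP(\max_{t\leq\tau}|S_t|\geq d)$, where $\tau\geq d\geq2$.
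\begin{enumerate}
\item For every finite reversible chain and nodes $x,y$ at distance at least $d$, we prove that the hitting times satisfy $\PP(T_{xy}\leq\tau)\PP(T_{yx}\leq\tau)\leq v_d(\tau)^2$, and we characterize equality.
\item We prove the conjecture of~\cite{DPB} for all $n\geq3$ and $\tau\geq n-1$, and we quantify the loss caused by any left--right bias.
\item We show that the value of the game on a tree of diameter $d$ is at most $v_d(\tau)$, with equality only for the line. On the cycle with $2d$ nodes, the simple random walk is the unique best reversible strategy.
\item For line graphs with attack durations $\tau_j\geq\max\{2,j-1,n-j\}$, we show that the optimal chain is unique and maximizes a concave function of its log-odds.
\end{enumerate}

\subsubsection*{Paper organization}
Sections~\ref{sec:prelim} and~\ref{sec:problem} contain background material and the game. Section~\ref{sec:bound} establishes the bound for reversible chains. Section~\ref{sec:optimal} derives the optimal strategies. Two technical lemmas are proved in the appendices.

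\subsubsection*{Notation}
We write $I$ for the identity matrix, $\oplus$ for the direct sum of matrices, $\preceq$ for the positive semidefinite order, and $|a|$ for the Euclidean norm of a vector. The Chebyshev polynomials are defined by $C_d(\cos\phi)=\cos d\phi$ and $U_{d-1}(\cos\phi)=\sin d\phi/\sin\phi$. They satisfy $U_{-1}=0$, $U_0=1$ and
\begin{equation}\label{eq:cheb}
2\lambda U_j=U_{j-1}+U_{j+1},\qquad C_d=\lambda U_{d-1}-U_{d-2},\qquad C_d^2+(1-\lambda^2)U_{d-1}^2=1,
\end{equation}
where $\lambda$ is the variable.

\section{Preliminaries}\label{sec:prelim}

\subsection{Reversible Markov chains}
Let $P=\{p_{ij}\}$ be the transition matrix of a Markov chain on a finite set $V$. The \emph{hitting time} $T_{ij}$ is the first time $t\geq1$ at which the chain started at $i$ is at $j$. We call $P$ \emph{reversible} if it is irreducible and its stationary distribution satisfies $\pi_ip_{ij}=\pi_jp_{ji}$ for all $i,j$. In that case $\dist(i,j)$ denotes the graph distance along transitions of positive probability, and it is symmetric. Every irreducible chain on a tree is reversible, because the stationary flows across each edge, which is a cut, must balance.

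\subsection{Hitting time of the simple random walk}
Let $S_0=0$, let $d\geq2$, and let $\sigma_d$ be the first time that $|S_t|=d$, so that $v_d(\tau)=\PP(\sigma_d\leq\tau)$. Equivalently, $\sigma_d$ is the time that the reflecting simple random walk needs to cross a line with $d$ edges. With $\phi_j=(2j-1)\pi/(2d)$, the classical ruin formula~\cite[Ch.~XIV]{Feller} and the maximal form of Hoeffding's inequality give
\begin{equation}\label{eq:value}
v_d(\tau)=1-\frac1d\sum_{j=1}^d(-1)^{j-1}\cot\frac{\phi_j}{2}\,\cos^\tau\phi_j\leq2e^{-d^2/(2\tau)}.
\end{equation}
Stopping the martingale $z^tC_{|S_t|}(1/z)$ shows that $\EE z^{\sigma_d}=1/C_d(1/z)$ for $0<z\leq1$. Write $C_d(\lambda)=\sum_{j=0}^{\lfloor d/2\rfloor}\alpha_j\lambda^{d-2j}$. Since the roots of $C_d$ are the numbers $\cos\phi_j$, the variable $(\sigma_d-d)/2$ has generating function $1/D(s)$, where
\begin{equation*}
D(s)=\sum_{j=0}^{\lfloor d/2\rfloor}\alpha_js^j=\prod_{j=1}^{\lfloor d/2\rfloor}\frac{1-s\cos^2\phi_j}{1-\cos^2\phi_j},\qquad D(0)=2^{d-1}.
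\end{equation*}
Hence the numbers $\Phi_j=v_d(d+2j)$ satisfy
\begin{equation}\label{eq:Phi}
\sum_{j\geq0}\Phi_js^j=\frac{1}{(1-s)D(s)}.
\end{equation}
The sequence $\Phi_j$ is positive and strictly increasing. It is also log-concave, being a convolution of geometric sequences.

\section{Problem formulation}\label{sec:problem}
The environment is a strongly connected digraph $\mathcal G=(V,\mathcal E)$ with $V=\{1,\dots,n\}$. In lines, trees and cycles, every edge can be traversed in both directions, and self loops may be present. The nodes of a line are numbered from left to right. A \emph{strategy} is a transition matrix $P$ with $p_{ij}=0$ for $(i,j)\notin\mathcal E$. In the \emph{attack} $(i,j)$, the intruder enters node $j$ while the robot is at node $i$, and is captured if $T_{ij}\leq\tau_j$.

\begin{problem}[\cite{DPB,JDDMB}]\label{prob:main}
For given $\mathcal G$ and positive integers $\tau_1,\dots,\tau_n$, maximize over all strategies the capture probability
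\begin{equation*}
J(P)=\min_{i,j\in V}\PP(T_{ij}\leq\tau_j).
\end{equation*}
\end{problem}

The maximum $\VV$, called the value of the game, exists by compactness. A reducible chain has $J(P)=0$. We say that the \emph{attack duration is $\tau$} when all $\tau_j$ equal $\tau$, which is the setting of~\cite{DPB}.

\begin{remark}[Long attacks]
For the line graph, the range considered in~\cite{DPB} is $n-1\leq\tau\leq2n-3$, since a sweep from end to end captures every longer attack. A sweep remembers its direction and is not a Markov chain on $V$. Problem~\ref{prob:main} therefore remains nontrivial for larger $\tau$, and we place no upper limit on $\tau$.
\end{remark}

\section{Sharp upper bound for reversible strategies}\label{sec:bound}
In this section, we express the hitting times between two nodes through a single bilinear form, state an inequality for that form, and deduce the bound. For a symmetric matrix $R$ with $0\preceq R\preceq I$ and vectors $a,b$, define the power series
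\begin{equation*}
Q(a,b)=a^\top(I-sR)^{-1}b=\sum_{j\geq0}(a^\top R^jb)s^j.
\end{equation*}
If $a\neq0$, then $Q(a,a)$ has a positive constant term and is invertible as a power series.

\subsection{Representation of the hitting times}
Let $P$ be reversible and $\dist(x,y)\geq d\geq2$. Cut the trajectory from $x$ to its first visit to $y$ at each visit to $x$. This produces a number of excursions from $x$ to itself, followed by one crossing from $x$ to $y$. Assign the delay $\lfloor\ell/2\rfloor$ to an excursion of length $\ell$, and the delay $\lfloor(\ell-d)/2\rfloor$ to a crossing of length $\ell$. Let $Z_x$ be the total delay, and define $Z_y$ by exchanging $x$ and $y$. Then
\begin{equation}\label{eq:delay}
T_{xy}\geq d+2Z_x,\qquad T_{yx}\geq d+2Z_y.
\end{equation}
The rounding allows us to treat chains that are not bipartite.

\begin{lemma}[Generating functions of the delays]\label{lem:rep}
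There are a symmetric matrix $R$ with $0\preceq R\preceq I$ and nonzero vectors $a,b$ such that
\begin{equation}\label{eq:rep}
\EE s^{Z_x}=\frac1{D(s)}\frac{Q(a,b)}{Q(a,a)},\qquad
\EE s^{Z_y}=\frac1{D(s)}\frac{Q(a,b)}{Q(b,b)}.
\end{equation}
\end{lemma}
\begin{proof}
We first compute the generating functions and then extract the factor $D(s)$.

\paragraph*{Excursions and crossings}
For $i,j\in W=V\setminus\{x,y\}$, set
\begin{equation*}
A_{ij}=\sqrt{\pi_i/\pi_j}\,p_{ij},\qquad \xi_i=\sqrt{\pi_i}\,p_{ix},\qquad \eta_i=\sqrt{\pi_i}\,p_{iy}.
\end{equation*}
The matrix $A$ is symmetric by reversibility, and its eigenvalues lie in $(-1,1)$ by irreducibility. For $t\geq0$, the chain started at $x$ next visits $\{x,y\}$ at time $t+2$ and at node $x$ with probability $\xi^\top A^t\xi/\pi_x$. It does so at node $y$ with probability $\xi^\top A^t\eta/\pi_x$. In particular,
\begin{equation}\label{eq:vanish}
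\xi^\top A^t\eta=0\quad\text{for }0\leq t<d-2.
\end{equation}
Multiplied by $\pi_x$, the defective generating functions for the delays of one excursion and of one crossing are
\begin{align*}
r(s)&=\pi_xp_{xx}+s\,\xi^\top(I+A)(I-sA^2)^{-1}\xi,\\
\beta(s)&=\xi^\top A^{d-2}(I+A)(I-sA^2)^{-1}\eta.
\end{align*}
Put $c=\beta(1)>0$. Then $r(1)+c=\pi_x$, and the strong Markov property gives
\begin{equation}\label{eq:renewal}
\EE s^{Z_x}=\frac{\beta(s)}{\pi_x-r(s)}.
\end{equation}
Define
\begin{equation*}
B=1\oplus A,\qquad
\tilde a=\begin{bmatrix}\sqrt c\\(I-A)^{-1/2}\xi\end{bmatrix},\qquad
\tilde b=\begin{bmatrix}\sqrt c\\-(I-A)^{-1/2}\eta\end{bmatrix}.
\end{equation*}
Diagonalizing $A$, we find
\begin{align*}
r(1)-r(s)&=(1-s)\,\xi^\top(I-A)^{-1}(I-sA^2)^{-1}\xi,\\
\beta(1)-\beta(s)&=(1-s)\,\xi^\top A^d(I-A)^{-1}(I-sA^2)^{-1}\eta.
\end{align*}
Therefore
\begin{equation}\label{eq:forms}
\pi_x-r(s)=(1-s)\,\tilde a^\top(I-sB^2)^{-1}\tilde a,\qquad
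\beta(s)=(1-s)\,\tilde a^\top(I-sB^2)^{-1}B^d\tilde b.
\end{equation}

\paragraph*{The Chebyshev factor}
By~\eqref{eq:vanish}, for $0\leq t\leq d-2$ we have
\begin{equation*}
\tilde a^\top B^t\tilde b=c-\sum_{j\geq t}\xi^\top A^j\eta=0.
\end{equation*}
Moreover,
\begin{equation*}
\frac{C_d(\lambda)-D(s)\lambda^d}{1-s\lambda^2}
=\sum_{j\geq1}\alpha_j\lambda^{d-2j}\,\frac{1-(s\lambda^2)^j}{1-s\lambda^2}
\end{equation*}
is a polynomial in $\lambda$ of degree at most $d-2$. These two facts and~\eqref{eq:forms} give
\begin{equation}\label{eq:Dbeta}
D(s)\beta(s)=(1-s)\,\tilde a^\top(I-sB^2)^{-1}C_d(B)\tilde b.
\end{equation}
Now take
\begin{equation}\label{eq:ab}
R=B^2\oplus B^2,\qquad
a=\begin{bmatrix}\tilde a\\0\end{bmatrix},\qquad
b=\begin{bmatrix}C_d(B)\tilde b\\(I-B^2)^{1/2}U_{d-1}(B)\tilde b\end{bmatrix}.
\end{equation}
Both $a$ and $b$ have first coordinate $\sqrt c$. The first identity in~\eqref{eq:rep} follows from~\eqref{eq:renewal}--\eqref{eq:Dbeta}. Exchanging $x$ and $y$ leaves $\beta$ unchanged and replaces the denominator in~\eqref{eq:renewal} by $(1-s)\tilde b^\top(I-sB^2)^{-1}\tilde b$. By the last identity in~\eqref{eq:cheb}, this equals $(1-s)Q(b,b)$, which proves the second identity.
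\end{proof}

\subsection{An inequality for coefficients}
At each fixed $s\in[0,1)$, the Cauchy--Schwarz inequality shows that the product of the two ratios in~\eqref{eq:rep} is at most one. This compares generating functions only. The next lemma, proved in Appendix~\ref{app:coef}, extends the comparison to the weighted sums of coefficients that give distribution functions.

\begin{lemma}[Cauchy--Schwarz inequality with submultiplicative weights]\label{lem:coef}
Let $1=\omega_0>\omega_1\geq\omega_2\geq\dots\geq0$ have finitely many nonzero terms and satisfy $\omega_{i+j}\leq\omega_i\omega_j$ for all $i,j\geq0$. Let $R$ be symmetric with $0\preceq R\preceq I$, and define
\begin{equation*}
L\Big(\sum_jf_js^j\Big)=\sum_j\omega_jf_j,\qquad \Psi(a,b)=L\Big(\frac{Q(a,b)}{Q(a,a)}\Big).
\end{equation*}
If $a,b$ are nonzero vectors at Euclidean angle $\vartheta$ and $\Psi(a,b)>0$, then
\begin{equation*}
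\Psi(a,b)\Psi(b,a)\leq1-(1-\omega_1)\sin^2\vartheta.
\end{equation*}
\end{lemma}

\subsection{Upper bound and cases of equality}
We call $P$ \emph{$d$-layered between $x$ and $y$} if $V$ has a partition $\Lambda_0=\{x\},\Lambda_1,\dots,\Lambda_d=\{y\}$ with the following properties. From $x$ the chain enters $\Lambda_1$, and from $y$ it enters $\Lambda_{d-1}$, with probability one. From every node of $\Lambda_j$, $0<j<d$, it enters each of $\Lambda_{j-1}$ and $\Lambda_{j+1}$ with probability $1/2$.

\begin{theorem}[Sharp two-way hitting bound]\label{thm:main}
Let $P$ be a reversible Markov chain on a finite set, let $\dist(x,y)\geq d\geq2$, and let $\tau\geq d$. Then
\begin{equation}\label{eq:main}
\PP(T_{xy}\leq\tau)\,\PP(T_{yx}\leq\tau)\leq v_d(\tau)^2.
\end{equation}
Equality holds if and only if $P$ is $d$-layered between $x$ and $y$.
\end{theorem}
\begin{proof}
The proof has two parts, and uses the notation from the proof of Lemma~\ref{lem:rep}.

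\paragraph*{The inequality}
We may assume that the left side of~\eqref{eq:main} is positive. Let $k=\lfloor(\tau-d)/2\rfloor$, so that $\Phi_k=v_d(\tau)$. Set $\omega_j=\Phi_{k-j}/\Phi_k$ for $j\leq k$, and $\omega_j=0$ for $j>k$. These weights are nonincreasing, with $\omega_0=1>\omega_1$. Log-concavity gives $\Phi_{k-i-j}\Phi_k\leq\Phi_{k-i}\Phi_{k-j}$ for $i+j\leq k$, so they are submultiplicative.

The probability $\PP(Z_x\leq k)$ is the coefficient of $s^k$ in $\EE s^{Z_x}/(1-s)$. By~\eqref{eq:Phi}, \eqref{eq:delay} and~\eqref{eq:rep},
\begin{equation*}
\PP(T_{xy}\leq\tau)\leq\PP(Z_x\leq k)=\Phi_k\Psi(a,b),\qquad
\PP(T_{yx}\leq\tau)\leq\PP(Z_y\leq k)=\Phi_k\Psi(b,a).
\end{equation*}
In particular $\Psi(a,b)>0$. Since $\omega_1=v_d(\tau-2)/v_d(\tau)$, Lemma~\ref{lem:coef} yields
\begin{equation}\label{eq:stable}
\PP(T_{xy}\leq\tau)\PP(T_{yx}\leq\tau)\leq v_d(\tau)^2-v_d(\tau)\big(v_d(\tau)-v_d(\tau-2)\big)\sin^2\vartheta,
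\end{equation}
which implies~\eqref{eq:main}. For later use, setting $s=0$ in~\eqref{eq:rep} gives
\begin{equation}\label{eq:angle}
\cos^2\vartheta=4^{d-1}\PP(Z_x=0)\PP(Z_y=0).
\end{equation}

\paragraph*{Cases of equality}
If $P$ is $d$-layered, the index of the current layer is a reflecting simple random walk, so equality holds.

Conversely, equality and~\eqref{eq:stable} force $a$ and $b$ to be parallel. Their first coordinates agree and are nonzero, so $a=b$. As $I-A$ and $I-A^2$ are invertible, \eqref{eq:ab} gives
\begin{equation*}
\xi=-C_d(A)\eta,\qquad U_{d-1}(A)\eta=0.
\end{equation*}
Define $f_j=2U_{d-1-j}(A)\eta\in\real^W$ for $0\leq j\leq d$. By~\eqref{eq:cheb},
\begin{equation}\label{eq:layers}
f_0=f_d=0,\qquad f_1=2\xi,\qquad f_{d-1}=2\eta,\qquad 2Af_j=f_{j-1}+f_{j+1}\quad(0<j<d).
\end{equation}
For $0<j<d$, let $\Lambda_j$ be the support of $f_j$. Running the recursion from either end shows that each node of $\Lambda_j$ is within distance $j$ of $x$ and within distance $d-j$ of $y$. Since $\dist(x,y)\geq d$, its distance from $x$ is exactly $j$. The supports are therefore disjoint.

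Let $\sqrt\pi$ denote the vector $(\sqrt{\pi_i})_{i\in W}$. Summing the recursion, and then using that $P$ is stochastic, we get
\begin{equation*}
(I-A)\sum_{j=1}^{d-1}f_j=\xi+\eta=(I-A)\sqrt\pi.
\end{equation*}
Hence $\sum_jf_j=\sqrt\pi$. Thus the sets $\Lambda_j$ partition $W$, and $f_j$ equals $\sqrt\pi$ on $\Lambda_j$. Since $(Af_j)_i=\sqrt{\pi_i}\sum_{l\in\Lambda_j}p_{il}$, the relations~\eqref{eq:layers} give the required transition probabilities from all nodes of $W$. By reversibility, they also show that the chain can leave $x$ only for $\Lambda_1$, and $y$ only for $\Lambda_{d-1}$.

It follows that $T_{xy}$ is a copy of $\sigma_d$ plus the number of self-loop steps at $x$. Thus $\PP(T_{xy}\leq\tau)\leq v_d(\tau)$, strictly if $p_{xx}>0$. The same holds at $y$, so equality in~\eqref{eq:main} requires $p_{xx}=p_{yy}=0$.
\end{proof}

\begin{corollary}[Diameter bound]\label{cor:diam}
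If $\mathcal G$ has diameter at least $d\geq2$ and the attack duration is $\tau\geq d$, then every reversible strategy satisfies $J(P)\leq v_d(\tau)\leq2e^{-d^2/(2\tau)}$.
\end{corollary}
\begin{proof}
Choose $x,y$ such that the distance from $x$ to $y$ in $\mathcal G$ is at least $d$. Then $\dist(x,y)\geq d$, and $J(P)^2$ is at most the left side of~\eqref{eq:main}.
\end{proof}

\begin{remark}[Scope of the bound]
On the line with $n-1\leq\tau\leq2n-3$, the bound $\tau/n$ of~\cite{DPB} is at least $1-1/n$, whereas $v_{n-1}(\tau)\leq2e^{-(n-1)/4}$. Reversibility cannot be dropped: on the cycle with $2d$ nodes, the deterministic rotation has $J=1$ for $\tau=2d$. Nor can a single factor in~\eqref{eq:main} be bounded by $v_d(\tau)$, since a strong drift along a line makes it arbitrarily close to one.
\end{remark}

\section{Strategy dominance and optimal strategies in line graphs, trees and cycles}\label{sec:optimal}
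In this section, we reduce the game on a line to attacks that start when the robot is at an end. We then apply Theorem~\ref{thm:main}, and finally allow the attack duration to vary.

\subsection{Dominance in line graphs}
On the line with $n\geq3$ nodes, the irreducible strategies without self loops are the chains $P_\theta$, $\theta=(\theta_2,\dots,\theta_{n-1})\in\real^{n-2}$, given by $p_{12}=p_{n,n-1}=1$ and
\begin{equation*}
p_{i,i+1}=p_i=\frac{e^{\theta_i}}{1+e^{\theta_i}},\qquad p_{i,i-1}=q_i=1-p_i\qquad(1<i<n).
\end{equation*}
The chain $P_0$ is the reflecting simple random walk. For irreducible $P$, let $\hat P$ be obtained by deleting the diagonal and renormalizing the rows.

The \emph{end attacks} are $(1,j)$ with $j>1$ and $(n,j)$ with $j<n$. We say that $(1,j)$ \emph{uses} the nodes $1,\dots,j-1$, and that $(n,j)$ uses $j+1,\dots,n$. The following lemma adapts the dominance arguments of~\cite{DPB}, adding the strictness needed for uniqueness.

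\begin{lemma}[End attacks and self loops]\label{lem:dom}
Let $P$ be an irreducible strategy on the line with $n\geq3$ nodes, and let $\tau_j\geq2$ for all $j$.
\begin{enumerate}
\item The minimum that defines $J(\hat P)$ is attained at an end attack.
\item The capture probability of an end attack under $P$ is at most that under $\hat P$. The inequality is strict if the latter is positive and the attack uses a node $i$ with $p_{ii}>0$.
\end{enumerate}
In particular, $J(P)\leq J(\hat P)$.
\end{lemma}
\begin{proof}
For (i), consider the chain $\hat P$. If $i<j$, every path from $1$ to $j$ visits $i$, so $\PP(T_{ij}\leq\tau_j)\geq\PP(T_{1j}\leq\tau_j)$. Also, for $j\geq2$,
\begin{equation*}
\PP(T_{j-1,j}\leq\tau_j-1)\geq\PP(T_{1j}\leq\tau_j).
\end{equation*}
Indeed, for $j=2$ the left side is one, and for $j\geq3$ reaching $j-1$ from $1$ takes at least one step. The mirror images of both inequalities hold as well. This covers the attacks $(i,j)$ with $i\neq j$ and, by conditioning on the first step, the attacks $(j,j)$.

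For (ii), generate a trajectory of $P$ by inserting independent geometric numbers of self-loop steps into a trajectory of $\hat P$. This cannot shorten the hitting time of an end attack. If the attack has target $j$ and uses $i$, then the trajectory visits $i$ before $j$. With probability $p_{ii}^{\tau_j}$, at least $\tau_j$ steps are inserted at the first such visit, and capture fails.
\end{proof}

\subsection{Optimal solution for line graphs}
The next theorem proves Conjecture~1 of~\cite{DPB}, and makes the line graph theorem of that paper unconditional.

\begin{theorem}[Unique optimal strategy in the line graph]\label{thm:line}
On the line with $n\geq3$ nodes and attack duration $\tau\geq n-1$, the reflecting simple random walk $P_0$ is the unique solution of Problem~\ref{prob:main}. The value is $\VV=v_{n-1}(\tau)$, given by~\eqref{eq:value}. Moreover, every irreducible strategy $P$ with $\hat P=P_\theta$ satisfies
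\begin{equation}\label{eq:linegap}
J(P)^2\leq\VV^2-\VV\big(\VV-v_{n-1}(\tau-2)\big)\Big(1-\prod_{i=2}^{n-1}4p_iq_i\Big).
\end{equation}
\end{theorem}
\begin{proof}
Let $d=n-1$. A trajectory from one end to the other visits every node, so Lemma~\ref{lem:dom}(i) gives $J(P_0)=v_d(\tau)>0$. An optimal strategy is therefore irreducible, and hence reversible. By Corollary~\ref{cor:diam}, $\VV=v_d(\tau)$.

An optimal strategy attains equality in~\eqref{eq:main} for $x=1$ and $y=n$, so it is $d$-layered. Each layer is then a single node, and the strategy is $P_0$.

Finally, under $P_\theta$ the delay is zero exactly when the robot walks straight to the other end. Thus~\eqref{eq:angle} gives $\cos^2\vartheta=\prod_i4p_iq_i$. Now~\eqref{eq:linegap} follows from $J(P)\leq J(P_\theta)$ and~\eqref{eq:stable}.
\end{proof}

\subsection{Trees and even cycles}

\begin{theorem}[Extremal tree and optimal reversible strategy in even cycles]\label{thm:tree}
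Let the attack duration be $\tau\geq d\geq2$.
\begin{enumerate}
\item On every tree of diameter $d$ we have $\VV\leq v_d(\tau)$, with equality if and only if the tree is a line.
\item On the cycle with $2d$ nodes, the maximum of $J$ over reversible strategies is $v_d(\tau)$. It is attained only by the simple random walk.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), a strategy on a tree is either reducible or reversible, so Corollary~\ref{cor:diam} gives the bound. The line attains it by Theorem~\ref{thm:line}. If a tree attains it, then an optimal strategy is $d$-layered between the ends $x,y$ of a diameter. Every node then lies on a path from $x$ to $y$ that crosses the layers in order. A tree contains only one such path, so the tree is a line.

For (ii), the upper bound is again Corollary~\ref{cor:diam}. Under the simple random walk, the distance to a fixed target is a reflecting simple random walk on $\{0,\dots,d\}$. By Theorem~\ref{thm:line}, every attack is captured with probability at least $v_d(\tau)$. Conversely, a reversible strategy with $J=v_d(\tau)$ is $d$-layered between any two opposite nodes. Given a node $i$, choose such a pair not containing $i$. The layered structure shows that $i$ moves to each of its two neighbors with probability $1/2$.
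\end{proof}

\subsection{Line graphs with heterogeneous attack durations}
When the durations differ, the two directions no longer play symmetric roles. The problem nevertheless becomes convex in the variables $\theta$, by the following lemma, which is proved in Appendix~\ref{app:concave}.

\begin{lemma}[Strict log-concavity]\label{lem:concave}
For $n\geq3$ and $\tau\geq n-1$, the function $\theta\mapsto\log\PP(T_{1n}\leq\tau)$, computed under $P_\theta$, is strictly concave on $\real^{n-2}$.
\end{lemma}

If $\tau_j<\max\{j-1,n-j\}$ for some $j$, then $\VV=0$. The next theorem covers all other durations, except for $n=3$ with $\tau_2=1$.

\begin{theorem}[Convexity and uniqueness for heterogeneous durations]\label{thm:hetero}
On the line with $n\geq3$ nodes, let $\tau_j\geq\max\{2,j-1,n-j\}$ for all $j$. Then $\theta\mapsto\log J(P_\theta)$ is concave and has a unique maximizer $\theta^*$. The chain $P_{\theta^*}$ is the unique solution of Problem~\ref{prob:main}.
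\end{theorem}
\begin{proof}
We establish concavity, then a property of the binding attacks, and then uniqueness.

\paragraph*{Concavity}
The log capture probability of an end attack depends only on the coordinates $\theta_i$ of the interior nodes that it uses. It is zero if there are none. Otherwise, it is strictly concave in those coordinates, by Lemma~\ref{lem:concave} applied to a shorter line or its mirror image. By Lemma~\ref{lem:dom}(i), $\log J(P_\theta)$ is the minimum of these functions, so it is finite and concave.

In particular $\VV>0$, and every optimal $P$ is irreducible. By Lemma~\ref{lem:dom}, $\hat P$ is optimal too, so a maximizer $\theta$ exists. We have $\VV<1$, since $P_\theta$ can alternate between nodes $1$ and $2$ for arbitrarily long.

\paragraph*{Active attacks}
Fix a maximizer $\theta$, and call an end attack \emph{active} if its capture probability equals $\VV$. We claim that every node $i$ is used by an active attack. Otherwise, each active attack has the form $(1,j)$ with $j\leq i$ or $(n,j)$ with $j\geq i$. Choose $\theta'$ with $\theta'_l$ large and positive for $l<i$, and large and negative for $l>i$. Under $P_{\theta'}$, all these attacks are captured with probability close to one, and hence above $\VV$. By concavity, a small step from $\theta$ toward $\theta'$ strictly increases the capture probability of every active attack. The other end attacks stay above $\VV$ by continuity. This contradicts optimality.

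\paragraph*{Uniqueness}
Suppose that two maximizers differ in coordinate $i$. Their midpoint is also a maximizer. By strict concavity, no attack that uses $i$ is active at the midpoint, contrary to the claim. So $\theta^*$ is unique, and every optimal $P$ has $\hat P=P_{\theta^*}$. If $p_{ii}>0$ for some $i$, apply Lemma~\ref{lem:dom}(ii) to an active attack that uses $i$. This gives $J(P)<\VV$, a contradiction. Hence $P=P_{\theta^*}$.
\end{proof}

\section{Conclusion}
We proved a sharp bound on the two-way hitting probabilities of a finite reversible Markov chain and identified the extremal chains. The bound settles the uniqueness conjecture for the line graph, shows that the line has the largest value among trees of a given diameter, and determines the best reversible patrol of an even cycle. We also reduced the line with heterogeneous attack durations to a convex program. We have not determined the optimal strategy on a general tree, or the optimal strategy on a cycle when nonreversible chains are allowed.

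\appendices

\section{Proof of the coefficient inequality}\label{app:coef}
We prove Lemma~\ref{lem:coef} by deriving a differential inequality along the arc from $a$ to $b$ and integrating it.

For fixed $a,b$, both $\Psi(a,b)$ and $\Psi(b,a)$ are continuous in $R$. Replacing $R$ by $(1-\epsilon)R$, we may assume $R\prec I$. The product $\Psi(a,b)\Psi(b,a)$ is unchanged by positive rescaling of $a$ and $b$, and equals one when they are parallel. We may thus assume $|a|=|b|=1$ and $0<\vartheta<\pi$.

Let $a(t)$ be the unit-speed great circle with $a(0)=a$ and $a(\vartheta)=b$, and let $h(t)=a'(t)$. Then $h(t)$ is a unit vector orthogonal to $a(t)$, and $h'(t)=-a(t)$. Define
\begin{equation*}
u=\frac{Q(a(t),h(t))}{Q(a(t),a(t))},\qquad
\Delta=\frac{Q(h(t),h(t))}{Q(a(t),a(t))}-u^2,\qquad \psi(t)=L(u).
\end{equation*}
Differentiating each coefficient in $t$ gives $u'=\Delta-u^2-1$, and so
\begin{equation}\label{eq:riccati0}
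\psi'+\psi^2+1=L(\Delta)+L(u)^2-L(u^2).
\end{equation}

\paragraph*{A differential inequality}
Fix $t$. Choose an orthonormal basis whose first vector is $a(t)$ and in which
\begin{equation*}
R=\begin{bmatrix}\rho&g^\top\\g&\diag(\mu_j)\end{bmatrix},\qquad \rho\geq0,\quad 0\leq\mu_j<1.
\end{equation*}
In this basis $h(t)=(0,h_1,h_2,\dots)$ with $\sum_jh_j^2=1$. Block inversion of $I-sR$ gives
\begin{equation*}
\Sigma(s):=\frac1{Q(a(t),a(t))}=1-s\rho-\sum_j\frac{s^2g_j^2}{1-\mu_js},\qquad
u=\sum_j\frac{s\,g_jh_j}{1-\mu_js},\qquad
\Delta=\Sigma(s)\sum_l\frac{h_l^2}{1-\mu_ls}.
\end{equation*}
The number $\kappa=\Sigma(1)$ is at most one, and it is positive because it is a Schur complement of $I-R\succ0$. Put
\begin{equation*}
\gamma_j=\frac{g_j}{1-\mu_j},\qquad w_j=\frac{(1-\mu_j)s}{1-\mu_js}.
\end{equation*}
We use the identities
\begin{equation*}
\frac{1-s}{1-\mu_js}=1-w_j,\qquad
\frac1{1-\mu_j}-\frac{s^2}{1-\mu_js}=(1-s)\Big(\frac1{1-\mu_j}+\frac{w_j}{(1-\mu_j)^2}\Big).
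\end{equation*}
The second gives $\Sigma(s)=\kappa+(1-s)\big(1-\kappa+\sum_j\gamma_j^2w_j\big)$. With the first, we obtain
\begin{equation}\label{eq:uDelta}
u=\sum_j\gamma_jh_jw_j,\qquad
\Delta=\sum_lh_l^2\Big(\frac{\kappa}{1-\mu_ls}+(1-\kappa)(1-w_l)+\sum_j\gamma_j^2w_j(1-w_l)\Big).
\end{equation}

Each $w_j$ is the generating function of a probability distribution on $\{1,2,\dots\}$. The hypotheses on the weights therefore give
\begin{equation*}
0\leq L(w_j)\leq\omega_1,\qquad K_{jl}:=L(w_j)L(w_l)-L(w_jw_l)\geq0.
\end{equation*}
Since $L(w_l)\leq1$, we also have $L(w_j(1-w_l))\geq K_{jl}$. Finally, $L(1/(1-\mu_ls))\geq1$. Applying $L$ to~\eqref{eq:uDelta} yields
\begin{equation*}
L(\Delta)\geq1-\omega_1+\sum_{j,l}K_{jl}\gamma_j^2h_l^2,\qquad
L(u)^2-L(u^2)=\sum_{j,l}K_{jl}\gamma_jh_j\gamma_lh_l.
\end{equation*}
We insert these in~\eqref{eq:riccati0} and use $K_{jl}=K_{lj}$ to get
\begin{equation}\label{eq:riccati}
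\psi'+\psi^2+\omega_1\geq\frac12\sum_{j,l}K_{jl}(\gamma_jh_l+\gamma_lh_j)^2\geq0.
\end{equation}

\paragraph*{Integration}
Write $\psi_0=\psi(0)$. We have $a(t)=a(0)\cos t+h(0)\sin t$ and $a(0)=a(t)\cos t-h(t)\sin t$. Since $\Psi$ is linear in its second argument,
\begin{equation*}
\ell(t):=\Psi(a(0),a(t))=\cos t+\psi_0\sin t,\qquad \Psi(a(t),a(0))=\cos t-\psi(t)\sin t.
\end{equation*}
The zeros of $\ell$ are simple and spaced $\pi$ apart, and $\ell$ is positive at $0$ and at $\vartheta<\pi$. Hence $\ell>0$ on $[0,\vartheta]$. On this interval, define
\begin{equation*}
\zeta(t)=\frac{\psi_0\cos t-\omega_1\sin t}{\ell(t)}.
\end{equation*}
Then $\zeta(0)=\psi_0$ and $\zeta'=-(\psi_0^2+\omega_1)/\ell^2$, so that
\begin{equation*}
\zeta'+\zeta^2+\omega_1=-\frac{(1-\omega_1)(\psi_0^2+\omega_1)\sin^2t}{\ell(t)^2}\leq0.
\end{equation*}
Subtracting this from~\eqref{eq:riccati} shows that $(\psi-\zeta)\exp\int_0^t(\psi+\zeta)$ is nondecreasing. It vanishes at $t=0$, so $\psi(\vartheta)\geq\zeta(\vartheta)$. Therefore
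\begin{equation*}
\Psi(a,b)\Psi(b,a)\leq\ell(\vartheta)\big(\cos\vartheta-\zeta(\vartheta)\sin\vartheta\big)=\cos^2\vartheta+\omega_1\sin^2\vartheta,
\end{equation*}
which is the assertion of Lemma~\ref{lem:coef}.\hfill$\square$

\section{Proof of strict log-concavity}\label{app:concave}
We prove Lemma~\ref{lem:concave} in four parts. The first is a version of the classical spectral description of birth-and-death passage times; see~\cite{Fill}. The second uses closure properties of log-convex functions in the manner of Kingman~\cite{Kingman}. The third follows Yu's treatment of weighted sums~\cite{Yu}.

\paragraph*{Law of the crossing time}
Set $c_0=0$, $c_1=1$, and $c_i=e^{\theta_2+\dots+\theta_i}$ for $1<i<n$. For $1\leq i<n$, put $\nu_i=c_{i-1}+c_i$. Then $p_i=c_i/\nu_i$ and $q_i=c_{i-1}/\nu_i$, with $p_1=1$ and $q_1=0$. The restriction $\bar P$ of $P_\theta$ to $\{1,\dots,n-1\}$ is self-adjoint for the norm $\|f\|^2=\sum_i\nu_if_i^2$.

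Let $\mathcal I$ be the set of nodes $i<n$ with $n-i$ odd, and let $\mathcal I'=\mathcal I\setminus\{1\}$. Consider vectors $f$ supported on the other nodes below $n$, extended by $f_0=f_n=0$. Then $\bar Pf$ is supported on $\mathcal I$, and $\|f\|^2=\sum_{i\in\mathcal I}\nu_i(q_if_{i-1}^2+p_if_{i+1}^2)$. Hence
\begin{equation*}
\|f\|^2-\|\bar Pf\|^2=|g|^2,\qquad\text{where } g_j=\sqrt{\nu_jp_jq_j}\,(f_{j-1}-f_{j+1}),\quad j\in\mathcal I'.
\end{equation*}
The map $f\mapsto g$ is a linear bijection. Telescoping gives $\sqrt{\nu_i}(\bar Pf)_i=(Mg)_i$, where, for $i\in\mathcal I$ and $j\in\mathcal I'$,
\begin{equation*}
M_{ij}=\frac{\sqrt{\nu_i}\,H_{ij}}{\sqrt{\nu_jp_jq_j}},\qquad
H_{ij}=\begin{cases}0,&j<i,\\q_i,&j=i,\\1,&j>i.\end{cases}
\end{equation*}
The rows indexed by $\mathcal I'$ form a nonsingular triangular matrix, so $M^\top M$ has eigenvalues $m_1\geq m_2\geq\dots>0$. Since $\|\bar Pf\|^2=|Mg|^2$ and $\|f\|^2=|g|^2+|Mg|^2$, the eigenvalues of $\bar P^2$ on the space of these vectors $f$ are $m_j/(1+m_j)$. By Cramer's rule and the bipartite structure of $\bar P$,
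\begin{equation*}
\EE z^{T_{1n}}=\frac{z^{n-1}\prod_ip_i}{\det(I-z\bar P)}=z^{n-1}\prod_j\frac1{1+m_j(1-z^2)},
\end{equation*}
where the constant is fixed by taking $z=1$.

Thus $(T_{1n}-n+1)/2$ has the law of a Poisson variable with random mean $\sum_jm_jE_j$, where the $E_j$ are independent standard exponential variables. Let $k=\lfloor(\tau-n+1)/2\rfloor$, and let $\Gamma$ be an independent gamma variable with shape $k+1$ and scale one. Then
\begin{equation}\label{eq:G}
\PP(T_{1n}\leq\tau)=G(\log m_1,\log m_2,\dots),\qquad G(t)=\PP\Big(\sum_je^{t_j}E_j<\Gamma\Big).
\end{equation}

\paragraph*{Products of singular values}
Row $i$ of $H$ is the expectation of the row $(\mathbf 1\{j>Y_i\})_j$, where the $Y_i$ are independent and $Y_i$ equals $i-1$ with probability $q_i$ and $i+1$ with probability $p_i$. Select rows $i_1<\dots<i_r$ and columns $j_1<\dots<j_r$, and put $j_0=-\infty$. The thresholds $Y_{i_l}$ are nondecreasing in $l$. The corresponding zero-one matrix therefore has determinant one if $j_{l-1}<Y_{i_l}<j_l$ for all $l$, and zero otherwise. By multilinearity, the minor of $H$ equals
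\begin{equation*}
\prod_{l=1}^r\PP(j_{l-1}<Y_{i_l}<j_l).
\end{equation*}
The $l$-th factor is $q_{i_l}$ if $i_l=j_l$, is $p_{i_l}$ if $i_l=j_{l-1}$, is one if $j_{l-1}<i_l<j_l$, and is zero otherwise.

Consequently, each minor of $M$ is identically zero or is a product of factors
\begin{equation*}
\sqrt{c_{i-1}+c_i},\qquad\sqrt{1/c_{i-1}+1/c_i},\qquad e^{\pm\theta_i/2}.
\end{equation*}
These come from the indices $i$ selected only as a row, only as a column, or as both, respectively. All of them are log-convex in $\theta$.

The matrix $M^{(r)}$ of $r\times r$ minors of $M$ is thus nonnegative. Its spectral norm, which is $\sqrt{m_1\cdots m_r}$, is the supremum of $y^\top M^{(r)}z$ over nonnegative unit vectors $y,z$. Sums and suprema preserve log-convexity. It follows that $\sum_{j\leq r}\log m_j$ is convex in $\theta$ for every $r$.

\paragraph*{Concavity}
The variables $\log E_j$ and $\log\Gamma$ have log-concave densities, and the set $\{(t,\epsilon,\gamma):\sum_je^{t_j+\epsilon_j-\gamma}<1\}$ is convex. Marginals of log-concave functions are log-concave~\cite{Prekopa}, so $\log G$ is concave. It is also symmetric and nonincreasing in each coordinate. We use the following standard consequence, concerning weak majorization~\cite{MO}: if $t,t'$ are in nonincreasing order and $\sum_{j\leq r}t_j\leq\sum_{j\leq r}t'_j$ for all $r$, then $\log G(t)\geq\log G(t')$.

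Write $t(\theta)=(\log m_j)_j$. For $\theta=\lambda\theta'+(1-\lambda)\theta''$ with $\lambda\in[0,1]$, the convexity of the partial sums gives
\begin{equation*}
\log G(t(\theta))\geq\log G\big(\lambda t(\theta')+(1-\lambda)t(\theta'')\big)\geq\lambda\log G(t(\theta'))+(1-\lambda)\log G(t(\theta'')).
\end{equation*}
By~\eqref{eq:G}, $\log\PP(T_{1n}\leq\tau)$ is concave in $\theta$.

\paragraph*{Strictness}
This function is real analytic and nonpositive. If it were affine on a segment, it would be affine on the whole line through that segment, and hence constant there. Along one direction of that line, some $\theta_i$ tends to $-\infty$. Reaching node $n$ requires a step from $i$ to $i+1$, so $\PP(T_{1n}\leq\tau)\leq\tau p_i\to0$. This is a contradiction.\hfill$\square$

\end{document}
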